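\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{Uniformly Stable Power Spectral Density Estimation with a Near-Minimal Number of Multi-Coset Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives multi-coset sampling patterns for which non-negative least squares stably recovers every sparse power spectrum. Lexa, Davies and Thompson showed that about $\sqrt{s}$ channels identify a spectrum occupying $s$ of $L$ subbands, provided the spectrum is exactly sparse and the correlations are exact. We show that, when $s$ is at least a fixed power of $L$, a single pattern with $\sqrt{s}\,(\log L)^{O(1)}$ channels handles all spectra, exactly sparse or not, and all correlation errors, with absolute constants in the error bound. For arbitrary $s$ the exponent of the logarithm is $O(\log\log\log L)$. To our knowledge, earlier guarantees of this kind needed at least order $\min(s,\sqrt L)$ channels. Lower bounds show that both the number of channels and the resulting finite-sample error for Gaussian signals are optimal up to these logarithmic factors. The patterns come from a small family of hash functions on the integers, each of which uses very few rounding operations.
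\end{abstract}

\section{Introduction}
Compressed sensing (CS) recovers a vector of length $L$ with $s$ significant entries from about $s\log(L/s)$ linear measurements. Its strongest guarantees are \emph{uniform}, meaning that one measurement matrix serves all vectors, and \emph{stable}, meaning that the error is proportional to the measurement noise plus the mass outside the $s$ largest entries.

We seek such a guarantee for estimating the power spectral density (PSD) of a wide-sense stationary (WSS) signal from multi-coset (MC) samples. An MC sampler has $q$ channels. From each block of $L$ Nyquist samples it keeps those at distinct offsets $c_1,\dots,c_q$, called the \emph{sampling pattern}. Lexa, Davies and Thompson~\cite{LDT} observed that the correlation of channels $a$ and $b$ is the Fourier coefficient, at lag $c_a-c_b$, of the vector of $L$ subband powers. Using a result of Donoho and Tanner~\cite{DT}, they concluded that non-negative least squares (NNLS) recovers every $s$-sparse spectrum when the lags include roughly the first $s$ integers. A ruler with $O(\sqrt s)$ marks has this property.

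That conclusion concerns exact data. Correlations are always estimated, and a short ruler can amplify their errors exponentially in $s$ (Section~\ref{sec:ex}). The theory of random Fourier measurements does not remove the difficulty, because the $q^2$ lags of a random pattern are generated by only $q$ independent choices. Here we show that a different kind of pattern, with only slightly more than $\sqrt s$ channels, makes the same estimator uniformly stable.

\subsection{Related work}
Identifiability from exact correlations is studied in~\cite{CE,RLL}; in particular, $O(\sqrt L)$ channels suffice without sparsity. Stability results for consecutive lags depend on how closely the active frequencies cluster~\cite{MC,QP}. A uniform stable guarantee follows from the restricted isometry property (RIP) of random Fourier matrices~\cite{RV} if one spends a channel on each lag, which takes $s(\log L)^{O(1)}$ channels. Fengler and Jung~\cite{FJ} obtain the RIP for covariance measurements at sparsity nearly $q^2$, but their sensing matrix has independent columns and is not an MC sampler.

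The closest result is that of Lawrence, Li, Musco and Musco~\cite{LLMM}. They use randomly dilated rulers and a sparse Fourier transform to estimate a nearly rank-$s$ circulant covariance matrix from $\sqrt s(\log L)^{O(1)}$ entries per snapshot. Their guarantee is in the Euclidean norm and has small logarithmic exponents. It holds with constant probability over the pattern for a spectrum fixed in advance. In ours the pattern is fixed first, and the spectrum and the errors may depend on it.

Several of our tools are borrowed. Hashing coordinates into buckets and applying an inner CS matrix to each bucket is the approach of Indyk~\cite{Indyk} and of Guruswami, Lee and Razborov~\cite{GLR}. Cheraghchi and Indyk~\cite{CI} implement hashing by Walsh--Hadamard samples using linear condensers; as noted in~\cite{LN}, their method does not carry over to cyclic groups. Forming buckets with band-limited windows is standard in sparse Fourier algorithms~\cite{HIKP}. The passage from a null space property to NNLS follows Kueng and Jung~\cite{KJ}. The Appendix credits the ideas it takes from randomness extraction.

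\subsection{Main contribution}
The main result, Theorem~\ref{thm:main}, strengthens the exact recovery statement of~\cite{LDT} to a uniform, stable one. The price is a polylogarithmic factor in the number of channels when $s\ge L^\delta$, and a slightly larger factor in general. It gives a finite-sample error bound for the compressive estimator, whose consistency is discussed only informally in~\cite{LDT}. The new ingredient is the family of hash functions in Proposition~\ref{prop:hash}.

\section{The linear system from multi-coset samples}
Write $[M]=\{0,\dots,M-1\}$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Logarithms are to base $2$, and $C,c$ denote positive absolute constants that may change from line to line. We identify $[L]$ with $\Z_L$, and for $\B g\in\mathbb C^L$ we put
\[
\widetilde g(a)=\sum_{l\in[L]}g_l\,e(-al/L).
\]

Let $x(t)$ be a real, zero-mean, band-limited WSS process with Nyquist rate $W$. Channel $a$ records $x((\tau L+c_a)/W)$ for $\tau\in\Z$. An ideal fractional delay then removes the offset and produces a sequence $z_a(\tau)$. Let $v_l\ge0$ be the power in the subband of width $W/L$ centered at $lW/L$, with frequencies read modulo $W$. It is shown in~\cite{LDT} that
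\begin{equation}\label{eq:system}
\E z_a(\tau)z_b(\tau)=\widetilde v(c_a-c_b)=:(\B\Psi\B v)_{a,b}.
\end{equation}
We keep one row of $\B\Psi$ for each ordered pair of channels. Given an estimate $\widehat{\B u}$ of these $q^2$ correlations, the compressive PSD estimate is any minimizer
\begin{equation}\label{eq:nnls}
\widehat{\B v}\in\arg\min_{\boldsymbol\alpha\ge0}\ \norm{\B\Psi\boldsymbol\alpha-\widehat{\B u}}_2 .
\end{equation}
We measure its error in the $\ell_1$ norm, which is the total misallocated power. The power outside the $s$ strongest subbands is denoted by $\sigma_s(\B v)$.

\section{Proposed sampling patterns}
\subsection{Recovery guarantee}
\begin{theorem}\label{thm:main}
Let $L\ge16$ and $4\le s\le L$. There is a sampling pattern with
\begin{equation}\label{eq:q}
q\le\Lambda\sqrt s,\qquad \Lambda=(\log L)^{C}(\log\log L)^{C\log(\log L/\log s)},
\end{equation}
such that, for every $\B v\ge0$ and every $\widehat{\B u}\in\mathbb C^{q^2}$, every solution of~\eqref{eq:nnls} satisfies
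\begin{equation}\label{eq:main}
\norm{\widehat{\B v}-\B v}_1\le4\sigma_s(\B v)+3\norm{\widehat{\B u}-\B\Psi\B v}_2 .
\end{equation}
\end{theorem}

If $s\ge L^\delta$, then $\Lambda=O_\delta((\log L)^{C+1})$, with an exponent independent of $\delta$. More generally, $\Lambda\le(\log L)^{2C}$ whenever $\log s\ge(\log L)^{1-1/\log\log\log L}$. In all cases $\Lambda\le(\log L)^{O(\log\log\log L)}$.

The pattern has two groups of channels. The first group sorts the subbands into about $\sqrt s$ buckets, in several different ways. The second group is an ordinary CS design of order about $\sqrt s$. Correlating the two groups applies that design to all the buckets at once. The next three subsections carry this out.

\subsection{Hashing the subbands}
We say that $h:\Z\to\Z$ \emph{uses $r$ roundings} if it can be computed as
\[
x_0=x,\qquad x_i=\Big\lfloor\sum_{j<i}\alpha_{ij}x_j\Big\rfloor\quad(1\le i\le r),\qquad h(x)=\sum_{j\le r}\beta_jx_j,
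\]
with fixed real $\alpha_{ij}$ and fixed integers $\beta_j$. For example, $x\bmod M=x-M\lfloor x/M\rfloor$ uses one rounding. An indexed family of maps has \emph{cost} $w$ if it has at most $2^w$ members and each uses at most $w$ roundings. Both counts will enter the number of channels through a factor $2^{O(w)}$.

\begin{proposition}\label{prop:hash}
For integers $n\ge4$ and $1\le k\le n$ there is a family of maps $\Z\to[2^{\lfloor k/2\rfloor}]$ of cost
\[
w\le C\log n+C\log(n/k)\log\log n
\]
such that every $S\subseteq[2^n]$ with $|S|\ge2^k$ has $|h(S)|\ge2^{k/2-w}$ for some member $h$.
\end{proposition}

The proof is in the Appendix. Take $n=\lceil\log L\rceil$, and let $\mathcal H$ be the union of these families over $\lfloor\frac12\log s\rfloor\le k\le\log s$. Let $w$ be the least integer that is at least $\log n$ and at least each of their costs. Then $|\mathcal H|\le2^{2w}$, and all members map into $[M]$ with $M=\lfloor\sqrt s\rfloor$. Since $n/k\le8\log L/\log s$, any factor $2^{O(w)}$ is bounded by $\Lambda$ for a suitable $C$.

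\begin{lemma}\label{lem:split}
Every $S\subseteq[L]$ with $|S|\le s$ can be partitioned into at most $2^{w+3}\sqrt s$ parts, on each of which some $h\in\mathcal H$ is injective.
\end{lemma}
\begin{proof}
While the remaining set $S'$ has at least $\sqrt s$ elements, apply Proposition~\ref{prop:hash} with $k=\lfloor\log|S'|\rfloor$. It gives a subset of at least $2^{-w-1}\sqrt{|S'|}$ elements on which some $h$ is injective. Removing that subset lowers $\sqrt{|S'|}$ by at least $2^{-w-2}$, so there are at most $2^{w+2}\sqrt s$ removals. Split what is left into singletons.
\end{proof}

\subsection{From hash functions to offsets}
The indicator of a bucket may involve many Fourier frequencies. It can be replaced by a smooth version that involves few, at a constant-factor loss per rounding.

\begin{lemma}\label{lem:window}
Suppose $h:\Z\to[M]$ uses $r$ roundings. There are a set $A\subseteq\Z_L$ with $|A|\le2^{r+1}M$ and functions $F_z:\Z_L\to[0,1]$, $z\in[M]$, in the span of $\{l\mapsto e(-al/L):a\in A\}$, such that
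\[
\sum_zF_z=1,\qquad F_{h(l)}(l)\ge3^{-r-1}\quad(l\in[L]).
\]
\end{lemma}
\begin{proof}
Let $\phi(y)=(\sin(\pi y)/\pi y)^2$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{j\in\Z}\phi(y-\tfrac12-j)\,e(\beta j)=\sum_{i\in\Z}(1-|\beta-i|)_+\,e\big((\beta-i)(y-\tfrac12)\big).
\end{equation}
The case $\beta=0$ shows that $\Pr[J=j]=\phi(y-\frac12-j)$ defines a random integer $J$, which we call a random rounding of $y$. It equals $\lfloor y\rfloor$ with probability at least $4/\pi^2>1/3$.

Compute $h(x\bmod L)$ with each of its $r+1$ roundings replaced by a fresh random rounding, and call the integer output $Z(x)$. Set
\[
F_z(x)=\Pr[Z(x)\equiv z \bmod M]=\frac1M\sum_{m\in[M]}e(-mz/M)\,\E e(mZ(x)/M).
\]
These functions sum to one. The lower bound follows by considering the event that every rounding is correct.

Average over the roundings from last to first. By~\eqref{eq:poisson}, averaging over $x_i$ turns an exponential of a linear form in $x_0,\dots,x_i$ into a combination of at most two exponentials of linear forms in $x_0,\dots,x_{i-1}$. Hence $\E e(mZ(x)/M)$ is a combination of at most $2^{r+1}$ characters of $\Z$. It is $L$-periodic, because the law of the first intermediate result $x-LJ$ depends only on $x\bmod L$. By linear independence of characters, only $L$-periodic characters occur. Collecting them over $m\in[M]$ gives $A$.
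\end{proof}

For the second group of channels we use the following consequence of the theorem of Rudelson and Vershynin~\cite{RV}. For each integer $1\le d\le L$ there is a set $B\subseteq\Z_L$ with $|B|\le Cd\log^4L$ such that all $d$-sparse $\B g$ obey
\[
\tfrac12|B|\,\norm{\B g}_2^2\le\norm{\widetilde g}_{\ell_2(B)}^2\le\tfrac32|B|\,\norm{\B g}_2^2 .
\]
Necessarily $|B|\ge d$. Split an arbitrary $\B g$ into blocks $\B g^0,\B g^1,\dots$ of $d$ entries in decreasing order of magnitude. Then $\sum_{j\ge1}\norm{\B g^j}_2\le\norm{\B g}_1/\sqrt d$, and therefore $\sqrt d\,\norm{\B g^0}_2\le\sqrt2\,\norm{\widetilde g}_{\ell_2(B)}+\sqrt3\,\norm{\B g}_1$. Adding the two bounds gives
\begin{equation}\label{eq:inner}
\sqrt d\,\norm{\B g}_2\le3\big(\norm{\widetilde g}_{\ell_2(B)}+\norm{\B g}_1\big)\qquad\text{for all }\B g.
\end{equation}

Let $A_h$ and $F_{h,z}$ be given by Lemma~\ref{lem:window} for $h\in\mathcal H$, and put
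\[
d_0=2^{w+3}\sqrt s,\qquad d=\big\lceil d_0\,(12\,|\mathcal H|\,3^{w+1})^2\big\rceil .
\]
If $d\le L$, the proposed sampling pattern is
\[
\{c_1,\dots,c_q\}=(-B)\cup\bigcup_{h\in\mathcal H}A_h .
\]
If $d>L$, we use all $L$ offsets. In both cases $q\le2^{O(w)}\sqrt s$, which is~\eqref{eq:q}.

\subsection{Compressive solutions}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the null space property
\begin{equation}\label{eq:nsp}
\norm{\B g_S}_1\le\tfrac14\big(\norm{\B g}_1+\norm{\B\Psi\B g}_2\big)\qquad(\B g\in\mathbb R^L,\ |S|\le s).
\end{equation}
If all offsets are used, it follows from $\norm{\B\Psi\B g}_2=L\norm{\B g}_2$ and $L\ge16$. So assume $d\le L$.

Fix $h$ and let $\pi_z=L^{-1}\sum_lF_{h,z}(l)$, so that $\sum_z\pi_z=1$. For $b\in B$ put $f_b(l)=\sum_{a\in A_h}\widetilde g(a+b)e(al/L)$. Because $F_{h,z}$ involves only frequencies in $A_h$,
\[
\big|\widetilde{gF_{h,z}}(b)\big|^2=\Big|\frac1L\sum_lf_b(l)F_{h,z}(l)\Big|^2\le\frac{\pi_z}L\sum_l|f_b(l)|^2F_{h,z}(l).
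\]
Sum over $b$, take square roots, and apply Cauchy--Schwarz in $z$. Parseval's identity then gives
\begin{equation}\label{eq:buckets}
\sum_z\norm{\widetilde{gF_{h,z}}}_{\ell_2(B)}\le\Big(\sum_{a\in A_h}\sum_{b\in B}|\widetilde g(a+b)|^2\Big)^{1/2}\le\norm{\B\Psi\B g}_2 ,
\end{equation}
since $a+b$ is the lag between the offsets $a$ and $-b$.

Assign to each part in Lemma~\ref{lem:split} a map that is injective on it. Let $S_{h,z}$ consist of those $l\in S$ whose part is assigned $h$ and for which $h(l)=z$. These sets partition $S$ and have at most $d_0$ elements each. By Lemma~\ref{lem:window}, \eqref{eq:inner} and~\eqref{eq:buckets},
\[
3^{-w-1}\norm{\B g_S}_1\le\sum_{h,z}\sqrt{d_0}\,\norm{\B gF_{h,z}}_2\le3|\mathcal H|\sqrt{d_0/d}\,\big(\norm{\B\Psi\B g}_2+\norm{\B g}_1\big).
\]
The choice of $d$ yields~\eqref{eq:nsp}.

Now let $\B g=\widehat{\B v}-\B v$ and $\eta=\norm{\widehat{\B u}-\B\Psi\B v}_2$, and let $S$ index the $s$ largest entries of $\B v$. The vector $\B\Psi\widehat{\B v}$ is the projection of $\widehat{\B u}$ onto a closed convex cone containing $\B\Psi\B v$, so $\norm{\B\Psi\B g}_2\le\eta$. The lag zero gives $|\sum_lg_l|\le\eta$. Non-negativity gives $|g_l|\le g_l+2v_l$, and summing this outside $S$ shows that
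\[
\norm{\B g}_1\le2\norm{\B g_S}_1+\eta+2\sigma_s(\B v)\le\tfrac12\norm{\B g}_1+\tfrac32\eta+2\sigma_s(\B v).
\]
This is~\eqref{eq:main}.
\end{proof}

\subsection{Consistency of the compressive estimator}
Suppose $N$ consecutive snapshots of the ideally delayed channels are available, and let $\widehat u_{a,b}=N^{-1}\sum_{\tau\in[N]}z_a(\tau)z_b(\tau)$. All channels have the same spectral density $f$ on $[0,1)$, with $\int f=P:=\norm{\B v}_1$. Assume that $\gamma=P^{-2}\int f^2$ is finite. For a PSD that is constant on each subband, $\gamma=1$.

\begin{corollary}\label{cor:risk}
If $x(t)$ is Gaussian, the pattern of Theorem~\ref{thm:main} gives
\[
\E\norm{\widehat{\B v}-\B v}_1\le4\sigma_s(\B v)+3\Lambda P\sqrt{2\gamma s/N}.
\]
\end{corollary}
\begin{proof}
Each $\widehat u_{a,b}$ is unbiased. Write $r_{ab}(\tau)=\E z_a(\tau)z_b(0)$. The Gaussian fourth moment formula bounds the variance of $\widehat u_{a,b}$ by
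\[
\frac1N\sum_\tau\big(|r_{aa}(\tau)r_{bb}(\tau)|+|r_{ab}(\tau)r_{ba}(\tau)|\big).
\]
Every cross-spectral density has modulus at most $f$, so Cauchy--Schwarz and Parseval bound this by $2\gamma P^2/N$. Hence $\E\norm{\widehat{\B u}-\B\Psi\B v}_2\le qP\sqrt{2\gamma/N}$, and~\eqref{eq:main} applies.
\end{proof}

The bound needs no separation between active subbands and no limit on their dynamic range.

\subsection{Limits on the tradeoffs}
The following bounds apply to every MC pattern. Their proofs adapt the volume argument of~\cite{DIPW} and Assouad's method~\cite[Theorem 2.12]{Tsy}.

\begin{proposition}\label{prop:lower}
Consider any pattern with $q$ channels, and let $4\le s<L$.
\begin{enumerate}
\item[(a)] If some function $\widehat{\B v}$ of $\B\Psi\B v$ satisfies $\norm{\widehat{\B v}-\B v}_1\le4\sigma_s(\B v)$ for all $\B v\ge0$, then $q^2\ge\frac s7\log\frac L{4s}$.
\item[(b)] For every estimator based on $N$ snapshots there is a real Gaussian process of power at most $P$, whose PSD is constant on subbands and occupies at most $s$ of them, such that
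\[
\E\norm{\widehat{\B v}-\B v}_1\ge cP\min\{1,\ s/(q\sqrt N)\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) There are at least $(L/4s)^{s/2}$ subsets of $[L]$ of size $s$ whose pairwise intersections have size less than $s/2$ \cite[Lemma 10.12]{FR}. Their indicators divided by $s$ are vectors $\B v^j$ at mutual $\ell_1$ distance greater than $1$. Let $\Delta=\{\B v\ge0:\norm{\B v}_1\le1\}$. Every point of $\B\Psi(\B v^j+\Delta/10)$ is decoded to within $1/2$ of $\B v^j$, so these sets are disjoint. They lie in $\frac{11}{10}\B\Psi\Delta$, which has real dimension at most $q^2$. Comparing volumes gives $(L/4s)^{s/2}\le11^{q^2}$.

(b) Let $s'=\lfloor(s-1)/2\rfloor$ and give each of the subbands $\pm1,\dots,\pm s'$ power $P/(4s')$. For a PSD constant on subbands, all cross-spectra of the channels are constant, so the snapshots are independent. Their covariance is $\B R=\sum_{l\le s'}\B T_l$, where $\B T_l\succeq0$ is the contribution of the pair $\pm l$. On the range of $\B R$ put $\B U_l=\B R^{-1/2}\B T_l\B R^{-1/2}$. The traces of these matrices sum to at most $q$, so at least $s'/2$ pairs have $\norm{\B U_l}_F\le\operatorname{tr}\B U_l\le2q/s'$.

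Multiply the power of each such pair by $1\pm\epsilon$, with arbitrary signs and $\epsilon\le1/2$. All the whitened covariances lie between $\B I/2$ and $3\B I/2$. Two choices that differ in one sign therefore have Kullback--Leibler divergence at most $CN\epsilon^2q^2/s^2$. Taking $\epsilon=c\min\{1,s/(q\sqrt N)\}$, Assouad's lemma gives a risk of at least a constant times $\epsilon P$.
\end{proof}

Part (a) shows that $\Lambda$ cannot be replaced by a constant. By part (b), no pattern with at most $\Lambda\sqrt s$ channels and no estimator improves on Corollary~\ref{cor:risk} by more than a factor $O(\Lambda^2)$ on this class when $N\ge s$.

\section{Examples}\label{sec:ex}
\subsection{Short rulers}
Assume $2s\le L$, and let $g_l=(-1)^l\,2^{3-2s}\binom{2s-2}{l+s-1}$ for $|l|\le s-1$. This is the usual finite difference example from super-resolution~\cite{MC}. The positive and negative parts of $\B g$ are symmetric $s$-sparse spectra of unit power with disjoint supports, and $|\widetilde g(a)|=2\sin^{2s-2}(\pi a/L)$. If the offsets lie in an interval of length $D\le L/2$, then
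\[
\norm{\B\Psi\B g}_2\le2q\sin^{2s-2}(\pi D/L).
\]
For the ruler used in~\cite{LDT}, with $L=128$, $s=16$, $q=7$ and $D=25$, the right side is below $10^{-6}$. Under the pattern of Theorem~\ref{thm:main}, inequality~\eqref{eq:main} forces $\norm{\B\Psi\B g}_2\ge2/3$ for every such pair of spectra.

\subsection{Polynomial sparsity}
Let $s$ be about $\sqrt L$. Spending a channel on each random lag then saves nothing over a noncompressive pattern, which has $O(\sqrt L)$ channels. Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}(a) show that the least number of channels for which~\eqref{eq:main} holds is $L^{1/4}(\log L)^{\Theta(1)}$.

\section{Conclusion}
For $s\ge L^\delta$, one MC pattern with $\sqrt s(\log L)^{O(1)}$ channels makes NNLS stable for every spectrum and nearly minimax for sparse Gaussian spectra. The result is an asymptotic existence theorem: two ingredients are chosen at random, and the exponent $C$ is large and has not been optimized. For much smaller $s$ we obtain only the factor $(\log L)^{O(\log\log\log L)}$. We do not know whether $O(\sqrt{s\log(2L/s)})$ channels always suffice.

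\section{Appendix: proof of Proposition~\ref{prop:hash}}
A \emph{$(\nu,k)$-set} is a set of at least $2^k$ integers in $[0,2^\nu)$. Its \emph{length} is $\nu$ and its \emph{rate} is $k/\nu$; neither $\nu$ nor $k$ need be an integer. We raise the rate toward one by cutting an integer into a few long blocks of digits and adding shifted multiples of the blocks. Only the cuts and the reductions modulo a block size require roundings. The carries inside an addition are harmless because we expose digits from low to high.

The argument uses the leftover hash lemma~\cite{ILL}, reuse of one seed across the blocks of a source~\cite{NZ}, condensers that need only one good output~\cite{BKSSW}, and repeated extraction~\cite{WZ}. Ranking candidates by likelihood is a standard device in sequential decoding~\cite{Ari}. The near-squaring of the defect in Lemma~\ref{lem:fill} is analogous to channel polarization~\cite{Polar}.

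Costs add under composition, even if the second family depends on which member of the first was used. We write $H$ for Shannon entropy. We may assume that $n$ is larger than any given constant, since otherwise a constant map proves the proposition.

\subsection{A small set of shifts}
The first lemma is the cyclic case of the argument of Alon and Roichman~\cite{AR}.

\begin{lemma}\label{lem:shift}
Let $1\le m\le\nu$ be integers and $0<\lambda\le1$. There is a multiset $\Sigma\subseteq[m]$ of size $O(\lambda^{-2}\log2\nu)$ with the following property. If $\alpha,\beta:\Z\to[0,1]$ are supported in $[\nu]$ and have sums at most $\kappa$ and $\kappa'$, then
\[
\mathbb E_{\sigma\in\Sigma}\sum_j\alpha_j\beta_{j+\sigma}\le\kappa\kappa'/m+\lambda\sqrt{\kappa\kappa'} .
\]
\end{lemma}
\begin{proof}
Draw the elements of $\Sigma$ independently and uniformly from $[m]$. By Hoeffding's inequality and a union bound, for some outcome all Fourier coefficients modulo $2\nu$ of the empirical distribution are within $\lambda$ of those of the uniform distribution on $[m]$. Under the latter, the average is at most $\kappa\kappa'/m$. By Parseval the two averages differ by at most $\lambda\norm\alpha_2\norm\beta_2$.
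\end{proof}

The same bound holds for the average of $\sum_{j\ge0}\alpha_{j+\sigma'}\beta_{j+\sigma}$ over independent $\sigma,\sigma'\in\Sigma$, as one sees by fixing $\sigma'$.

\subsection{Folding}
In this subsection $\lambda=(\log n)^{-2}$, and $p$ is a prime in $[(\log n)^5,2(\log n)^5]$. Let $1\le\ell\le m\le n$. Cut an integer with $2m+3\ell$ digits in base $p$ into a block $X_0$ of $\ell$ digits and blocks $X_1,X_2$ of $m+\ell$ digits each. A \emph{fold} outputs the concatenation of
\[
Y_i=(X_i+u_ip^{\sigma_i}X_0)\bmod p^{m+\ell},\qquad i=1,2 .
\]
Here $u_i\in[p]$, and $\sigma_i\in\Sigma$, the multiset of Lemma~\ref{lem:shift} for length $2m$. The folds form a family of cost $O(\log\log n)$.

For a nonempty set $S$ of such integers, let $S_i$ be the set of values of block $i$, and put $\kappa_i=\log_p|S_i|$. The \emph{loss} of a map $h$ is $\log|S|-\log|h(S)|$.

\begin{lemma}\label{lem:fold}
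\begin{enumerate}
\item[(a)] If $\ell=m$ and $\rho=(\log_p|S|)/m\in(0,1]$, some fold has loss at most $C(\rho+\lambda)\log(2/\rho)\log|S|$.
\item[(b)] In general, some fold has loss at most $(\kappa_0\kappa_1/m+o(1)m)\log p$, where $o(1)\to0$ uniformly as $n\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each block $i$ and each string of low-order digits, rank the $p$ possible next digits by the number of elements of $S_i$ that continue with that digit, most frequent first. For $x\in S$, let $r_{i,j}\in\{1,\dots,p\}$ be the rank of digit $j$ of block $i$. A digit of rank $r$ divides the number of consistent elements of $S_i$ by at least $r$. Hence the numbers $\alpha_{i,j}=\log_pr_{i,j}\in[0,1]$ satisfy
\begin{equation}\label{eq:ranks}
\sum_j\alpha_{i,j}\le\kappa_i\qquad\text{for every }x\in S .
\end{equation}
They do not depend on the fold.

Let $X$ be uniform on $S$ and put $\sigma_0=0$. We decode $X$ from $(Y_1,Y_2)$ and some advice. The digits of $X_i$ below position $\sigma_i$ are read directly from $Y_i$. At step $j\in[\ell]$, the digits of each block $i$ below $\sigma_i+j$ are known, and so are the carries. The next three digits $(\xi_0,\xi_1,\xi_2)$ therefore satisfy two known equations, which give $\xi_i+u_i\xi_0\bmod p$ for $i=1,2$. Order the $p$ solutions by the product of their three ranks, breaking ties by a fixed rule. The advice $I_j$ is the position of the true triple. After $\ell$ steps $X_0$ is known, and hence so is $X$. The loss is thus at most $H(X\mid Y_1,Y_2)\le\sum_jH(I_j)$.

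Fix $x$, the shifts and $j$. Write $a_i=\alpha_{i,\sigma_i+j}$, and put
\[
e_1=a_0+a_1+a_2,\qquad e_2=a_0a_1+a_0a_2+a_1a_2,\qquad\Gamma=(1+\ln p)^2 .
\]
The true triple has rank product $R=p^{e_1}$. At most $\sum_{r,r'\le p}R/(rr')\le\Gamma R$ triples have product at most $R$, and if $R=1$ only the true triple does. A false triple solves both equations with probability at most $p^{-2}$ over $(u_1,u_2)$. By Jensen's inequality,
\begin{equation}\label{eq:advice}
\mathbb E_u\log I_j\le\log\big(1+\mathbf 1_{R>1}\,\Gamma R/p^2\big).
\end{equation}

A positive integer random variable $I$ with $\E\log I\le a$ has
\[
H(I)\le G(a):=a+\log(1+a)+a\log(1+1/a).
\]
Indeed, the geometric law maximizes the entropy of $\lfloor\log I\rfloor$ for a given mean, and $I$ takes $\lfloor\log I\rfloor$ further bits to specify. The function $G$ is increasing and concave. So if $Q$ bounds the mean of $\sum_j\log I_j$ over $X$ and a random fold, some fold has loss at most $\ell\,G(Q/\ell)$.

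(a) If $e_1\le3/2$, then~\eqref{eq:advice} is at most $2\Gamma p^{-1/2}\log R\le2\lambda e_1\log p$. If $e_1>3/2$, then $e_2\ge e_1-1>1/2$, because $\prod_i(1-a_i)\ge0$; hence $\log I_j\le\log p\le2e_2\log p$. Each $\kappa_i$ is at most $\rho m$. By~\eqref{eq:ranks} and Lemma~\ref{lem:shift} we may therefore take $Q=6(\rho+2\lambda)\log|S|$. The claim follows from $G(a)\le a(3+\log(1+1/a))$ and $Q/m\ge\rho^2$.

(b) Since $(e_1-2)_+\le(a_0+a_1-1)_+\le a_0a_1$, the bound~\eqref{eq:advice} is at most $a_0a_1\log p+\log(1+\Gamma)$. We may take
\[
Q=(\kappa_0\kappa_1/m+2\lambda m)\log p+m\log(1+\Gamma)=O(m\log p).
\]
Then $\ell\,G(Q/\ell)\le Q+m\log(1+Q/m)+2m=Q+O(m\log\log p)$.
\end{proof}

\subsection{Filling a dense set}
\begin{lemma}\label{lem:fill}
There is an absolute $\delta_0\in(0,2^{-10}]$ with the following property. Let $0<\delta\le\delta_0$, let $t$ be an integer with $2\le t\le\log(1/\delta)$, and let $\nu\ge\delta^{-5/4}$. There are a length $\nu'$ with
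\[
\frac{t^2}{(t+1)(t+2)}\,\nu\le\nu'\le\nu
\]
and a family of cost $O(t^2\log(1/\delta)+t\log\log\nu)$ such that every $(\nu,(1-\delta)\nu)$-set is mapped by some member onto a $(\nu',(1-\delta^{3/2})\nu')$-set.
\end{lemma}
\begin{proof}
Choose a prime $p\in[\delta^{-6(t+1)},2\delta^{-6(t+1)}]$ and put $m=\lceil\nu/((t+1)(t+2)\log p)\rceil$. Write the input as $t+2$ blocks $X_1,\dots,X_{t+2}$ of $(t+1)m$ digits in base $p$. Since $\delta\nu\ge\delta^{-1/4}$, these digits amount to at most $(1+\delta)\nu$ bits when $\delta_0$ is small. The given set $S$ thus has density at least $2^{-2\delta\nu}$ among all such words.

Take $\Sigma\subseteq[m]$ from Lemma~\ref{lem:shift}, with length $(t+1)m$ and $\lambda=\delta$. For $\sigma_i\in\Sigma$ let $V_i=\lfloor X_i/p^{\sigma_i}\rfloor$. For $u_i,u_i'\in[p]$ output the concatenation $Y$ of
\[
Y_i=(V_i+u_iV_{t+1}+u_i'V_{t+2})\bmod p^{tm},\qquad1\le i\le t .
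\]
The cost and the length $\nu'=t^2m\log p$ are as claimed. Let $X$ be uniform on $S$. We bound the average of $H(Y)$ over the family from below.

\textbf{Exceptional digits.} Put $K=2/\delta$ and $b=\lceil4\delta\nu\rceil$. Call a digit of a word \emph{exceptional} if, under the law of $X$, its value has conditional probability greater than $K/p$ given the lower digits of its own block and all the other blocks. If the conditioning event has probability zero, the digit is not exceptional.

For a uniformly random word, each digit is exceptional with conditional probability at most $1/K$. A given block then has at least $b$ exceptional digits with probability at most $\binom{(t+1)m}{b}K^{-b}\le(3\nu/bK)^b\le2^{-b}$. For $X$, this probability is at most $2^{2\delta\nu-b}\le\delta^2$.

For $j\in[tm]$, let $\xi^j\in[p]^{t+2}$ consist of digit $\sigma_i+j$ of each block $X_i$. Let $D_j$ be the event that at least two of these digits are exceptional. Apply Lemma~\ref{lem:shift} to the indicators of the exceptional positions, separately for each value of $X$. This gives
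\begin{equation}\label{eq:double}
\mathbb E_\sigma\sum_j\Pr[D_j]\le(t+2)^2(b^2/m+\delta b)+tm(t+2)\delta^2 .
\end{equation}

\textbf{Heavy tuples.} Fix the shifts. Let $\mathcal F_j$ record the digits of each block $i$ below position $\sigma_i+j$. Call a value of $\xi^j$ \emph{heavy} if its probability given $\mathcal F_j$ exceeds $p^{-t-1/2}$. For each value of $\mathcal F_j$ there are fewer than $p^{t+1/2}$ heavy values. We claim that
\begin{equation}\label{eq:heavy}
\Pr[\xi^j\text{ is heavy}]\le\Pr[D_j]+2(t+2)^2\delta^2 .
\end{equation}
Outside $D_j$, one can omit a coordinate so that none of the other $t+1$ is exceptional. Fix the omitted coordinate and project the heavy set onto the others. Put $\theta=p^{1-1/(2t+2)}$; the projection has fewer than $\theta^{t+1}$ points.

If every axis-parallel line that meets a nonempty subset of $[p]^{t+1}$ contains more than $\theta$ of its points, then the subset has more than $\theta^{t+1}$ points, by induction on the dimension. We can therefore exhaust the projection by repeatedly removing a line that holds at most $\theta$ remaining points. Grouping the removals by direction splits it into $t+1$ parts, where part $i$ meets every line in direction $i$ in at most $\theta$ points.

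Condition on the digits of block $i$ below $\sigma_i+j$ and on all other blocks. This fixes $\mathcal F_j$ and a line in direction $i$. The probability that the projected tuple lies in part $i$ while its $i$th digit is not exceptional is at most $\theta K/p\le2\delta^2$. Summing over $i$ and the omitted coordinate proves~\eqref{eq:heavy}.

\textbf{Entropy of the output.} Let $Y^j$ collect digit $j$ of $Y_1,\dots,Y_t$. Given $\mathcal F_j$, the vectors $Y^0,\dots,Y^{j-1}$ and the carries are fixed, and $Y^j$ is a fixed translate of
\[
(\xi^j_i+u_i\xi^j_{t+1}+u_i'\xi^j_{t+2})_{i\le t}\bmod p .
\]
Two distinct tuples have the same image with probability at most $p^{-t}$ over $(u,u')$. Let $\omega$ be the conditional probability that $\xi^j$ is heavy. If $\omega<1$, condition further on $\xi^j$ not being heavy. The mean collision probability of $Y^j$ is then at most $p^{-t}+p^{-t-1/2}/(1-\omega)$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality and concavity of entropy, the mean entropy of $Y^j$ at this value of $\mathcal F_j$ is at least
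\[
(1-\omega)\,t\log p-2p^{-1/2}.
\]
This also holds when $\omega=1$. The chain rule now gives
\[
\E H(Y)\ge\nu'-t\log p\cdot\mathbb E_\sigma\sum_j\Pr[\xi^j\text{ is heavy}]-2tm\,p^{-1/2}.
\]
Insert~\eqref{eq:double} and~\eqref{eq:heavy}. We have $b\le5\delta\nu$, $tm\le\nu$ and $\nu/m\le(t+1)(t+2)\log p$, and both $t$ and $\log p$ are $O(\log^2(1/\delta))$. The subtracted terms therefore total at most $\delta^2\nu\log^C(1/\delta)$. Since $\nu'\ge\nu/3$, this is at most $\delta^{3/2}\nu'$ for small $\delta_0$. Finally, the image of $S$ has at least $2^{H(Y)}$ elements.
\end{proof}

\subsection{Combining the maps}
We first prove an intermediate claim. There is an absolute $c_1>0$ such that, for real $k\in[\log n,n]$ and integer $0\le\mu\le c_1k$, some family $\mathcal G$ of maps into $[2^\mu]$ has cost $O(\log n+\log(n/k)\log\log n)$ and satisfies
\begin{equation}\label{eq:claim}
\max_{g\in\mathcal G}|g(S)|\ge2^{\mu-2}\qquad\text{for every $(n,k)$-set }S .
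\end{equation}

\textbf{Reaching a constant rate.} Start from $(\nu_0,k_0)=(n,k)$. While $k_i/\nu_i<\rho_0$, set
\[
\nu_{i+1}=\tfrac56\nu_i,\qquad k_{i+1}=(1-\epsilon_i)k_i,\qquad\epsilon_i=C_1\big(\sqrt{k_i/\nu_i}+1/\log n\big).
\]
Here $C_1$ is a large constant, and $\rho_0\le1/10$ is a constant small enough that $\epsilon_i\le1/12$. The rate grows by a factor of at least $1.1$ per step. Hence there are $O(1+\log(n/k))$ steps, $\sum_i\epsilon_i=O(1)$, and $\nu_i\ge k_i\ge ck$ throughout.

Some fold maps any given $(\nu_i,k_i)$-set onto a $(\nu_{i+1},k_{i+1})$-set. To see this, pass to a subset of size $\lceil2^{k_i}\rceil$ and use Lemma~\ref{lem:fold}(a) with $m=\ell=\lceil\nu_i/(5\log p)\rceil$. There $1/n\le\rho\le10k_i/\nu_i$, so the relative loss is at most $\epsilon_i$. The output length $4m\log p$ is at most $5\nu_i/6$, since $\nu_i\ge c\log n$ and $\log p=O(\log\log n)$. This stage costs $O((1+\log(n/k))\log\log n)$.

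\textbf{Reaching rate $1-\delta_0^{3/2}$.} Fix $\eta\in(0,1/4]$ so small that
\[
(\rho+\eta)^2(1+\eta)\le\rho-\eta\qquad\text{for all }\rho\in[\rho_0,1-\delta_0^{3/2}].
\]
Consider a $(\nu,\rho\nu)$-set with $\rho$ in this range and $c\log n\le\nu\le n$. Take $m=\lceil\nu/((2+3\eta)\log p)\rceil$ and $\ell=\lceil\eta m\rceil$, with $p$ the folding prime. Use all the folds together with the three projections onto the blocks.

If some block has rate at least $\rho+\eta$, the corresponding projection raises the rate. Otherwise $\kappa_0\kappa_1/m\le(\rho-\eta)\eta m+O(1)$. By Lemma~\ref{lem:fold}(b), some fold then has
\[
\log_p|h(S)|\ge\rho(2+3\eta)m-(\rho-\eta)\eta m-o(m)=\big(\rho(2+2\eta)+\eta^2-o(1)\big)m ,
\]
and its output has $(2+2\eta)m+O(1)$ digits. In both cases the rate rises by at least $\eta^2/3$, and the new length lies in $[\eta\nu/3,\nu]$. That length depends only on the map used, so we can follow each map by the family for its own output length. After $O(1)$ steps the rate is at least $1-\delta_0^{3/2}$ and the length is at least $ck$. This stage costs $O(\log\log n)$.

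\textbf{Reaching density one half.} Let $\nu$ be the current length. Put
\[
\delta_i=\nu^{-(2/3)^{I+1-i}}\quad(1\le i\le I+1),\qquad t_i=2\min(i,I+1-i)^2\quad(1\le i\le I),
\]
where $I=O(\log\log\nu)$ is the largest integer for which $\delta_1\le\delta_0$. Then $\delta_1>\delta_0^{3/2}$, $\delta_{i+1}=\delta_i^{3/2}$ and $\delta_{I+1}=1/\nu$.

Apply Lemma~\ref{lem:fill} with $(\delta_i,t_i)$ for $i=1,\dots,I$. Its condition on $t$ holds because $t_i\le10(3/2)^{i-1}\le\log(1/\delta_i)$. Since $\sum_i1/t_i<2$, every length is at least $\exp(-6)\nu\ge\nu^{5/6}\ge\delta_i^{-5/4}$, which is its other condition. The total cost is
\[
O\Big(\sum_{j\ge1}j^4(2/3)^j\log\nu+I^3\log\log\nu\Big)=O(\log n).
\]
The result is a $(\nu',\nu'-1)$-set with $\nu'\ge c_1k$. Each residue modulo $2^\mu$ has at most $2^{\nu'-\mu+1}$ representatives in $[0,2^{\nu'})$. Reducing modulo $2^\mu$ therefore proves~\eqref{eq:claim}.

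\textbf{Extending the output to $k/2$ bits.} Let $J=\lceil2/c_1\rceil$ and $\mu=\lfloor k/(2J)\rfloor$. A constant map proves the proposition whenever $k$ is at most a constant multiple of $\log n+\log(n/k)\log\log n$. We may therefore take $\mathcal G$ from~\eqref{eq:claim} with $k/4$ in place of $k$, and assume that $D=|\mathcal G|$ satisfies $(2D)^J\le2^{k/4}$.

We show by induction on $j\le J$ that, on any $S\subseteq[2^n]$ with $|S|\ge2^{k/4}(2D2^\mu)^{j-1}$, some $j$-tuple of members of $\mathcal G$ takes at least $(2^{\mu-2}/D^J)^j$ values. The case $j=1$ follows from~\eqref{eq:claim}. For $j\ge2$, consider the fibers in $S$ of all members of $\mathcal G$, and delete those with fewer than $|S|/(2D2^\mu)$ points. At least half of $S$ remains. By~\eqref{eq:claim}, some $g$ therefore has at least $2^{\mu-2}$ fibers in $S$ of size at least $|S|/(2D2^\mu)$. The induction hypothesis applies to each of these fibers, and a single $(j-1)$-tuple serves at least a fraction $D^{-J}$ of them. Adjoining $g$ to that tuple completes the induction.

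For $j=J$, the size condition follows from $|S|\ge2^k$. Concatenate each $J$-tuple into one integer in $[2^{J\mu}]$. Since $k/2-J\le J\mu\le k/2$ and $J$ is a constant, the resulting family proves Proposition~\ref{prop:hash}.\hfill$\square$

\end{document}
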